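\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Posted Pricing in Large Markets:\\ A Short Proof of the Fixed Price Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts one price for $k$ identical units to $n$ buyers whose valuations are drawn independently from a fixed continuous distribution on the non-negative reals. Correa, Livanos, Pizarro and Verdugo bounded the fraction of the optimal welfare that the best price secures as $n\to\infty$, under the extreme value condition. For the Fr\'echet family with parameter $\alpha>1$, their bound is an explicit function of $k$ and $\alpha$ that is at least $1-1/\sqrt{2\pi k}$, and at least $0.712$ when $k=1$. For the Gumbel and reversed Weibull families the fraction is one. We give a short proof of this theorem that treats the three families together and uses nothing from extreme value theory beyond their definition. Both welfares are written in terms of a single concave function, and one application of dominated convergence gives the limit. The constant $0.712$ is certified by eight evaluations of an explicit formula. We also show that the Fr\'echet bound is exact for every distribution that it covers.
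\end{abstract}

\section{Introduction}

How much welfare is lost by offering every buyer the same price? With one item and $n$ buyers whose valuations are i.i.d.\ from a continuous distribution, a fixed price recovers a fraction $1-1/e$ of the expected maximum valuation, and no better constant is possible if the distribution may change with $n$ \cite{EHKS}. Correa, Livanos, Pizarro and Verdugo \cite{CLPV}, building on \cite{CPV}, studied the \emph{large market} regime, in which the distribution is fixed first and $n$ then grows. Their main theorem raises the constant to $0.712$ under the extreme value condition (with parameter $\alpha>1$ in the Fr\'echet case), and gives a guarantee for every number $k$ of units.

Their proof follows each of the $k$ largest valuations separately. It relies on the limit laws of these order statistics and on the convergence of their moments. It then divides into three cases: Fr\'echet tails, handled through slowly varying functions; unbounded Gumbel tails, handled through Von Mises representations; and bounded supports. In this work we prove the same theorem without these tools and with one computation for all three families.

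\subsection{Our Results and Contribution}

\paragraph{Fixed Price Welfare Guarantees.}
We prove Theorem~1 of \cite{CLPV} in full (Theorem~\ref{thm:main} below). The proof takes limits in the function
\[
L(u)=\int_0^u F^{-1}(1-v)\dd v,
\]
the value held by the top fraction $u$ of the population, instead of in the order statistics. For every $n>k$, the optimal welfare is $n$ times an average of $L$, and the welfare of a fixed price is an explicit multiple of one value of $L$. The extreme value condition is needed only to show that $L$ scales like a power near zero, which we derive directly from the definition. Since $L$ is increasing and concave, $L(xu)\le\max\{1,x\}L(u)$, and this inequality justifies passing to the limit in the average. The Gumbel and reversed Weibull families are the case in which the power is one.

In \cite{CLPV}, the constant $0.712$ is the numerically computed minimum of an expression involving the Lambert function. We observe that the performance of each price is log-concave in $1/\alpha$. Four prices, each checked at two points, then cover every $\alpha>1$.

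The only outside facts used for Theorem~\ref{thm:main} are dominated convergence, the Poisson limit of the binomial, Jensen's and Stirling's inequalities, the log-convexity of $\Gamma$, and three tabulated values of $\Gamma$.

\paragraph{Tightness.}
The same formulas show that the Fr\'echet bound is an equality for every continuous distribution on the non-negative reals of that type with $\alpha>1$ (Theorem~\ref{thm:tight}). In \cite{CLPV} this equality is proved for the Pareto distribution with $\alpha=2$. We deduce their tightness theorem for large $k$, and check that $0.712$ cannot be replaced by $0.713$. We do not treat their separate results on revenue and competition complexity.

\subsection{Related Work}

The large market regime goes back to Kennedy and Kertz \cite{KK}, who obtained the constant $0.776$ for the optimal dynamic policy with one item. Livanos and Mehta \cite{LM} revisited that result, and its cost minimization analogue, through the extreme value index and the regular variation of the quantile function. Kong and Murthy \cite{KM} analyzed the optimal dynamic policy and the certainty equivalent heuristic for $k$ units. The factor $\Gamma(k)/\Gamma(k+1-\gamma)$ below appears in their ratios too, and for fixed prices they refer to \cite{CLPV,CPV}.

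The ingredients of our proof are known. The first identity in Proposition~\ref{prop:welfare} is Proposition~1 of \cite{CLPV} written in quantiles. The second is standard in the worst-case analysis of i.i.d.\ prophet inequalities; see Correa et al.\ \cite{CFHOV} for $k=1$, and Molina et al.\ \cite{MGLP} and Brustle et al.\ \cite{BPV} for general $k$. Lemma~\ref{lem:scaling} is classical in content. It combines the regular variation of extreme quantiles with an easy case of Karamata's theorem, and its first step is the usual inversion argument; see \cite[Sections 1.1--1.2 and Appendix B]{HF}. We prove it from scratch. The price that attracts $k$ buyers in expectation is the usual route to $1-1/\sqrt{2\pi k}$ \cite{Yan,DFK}, and its limiting form is the one used in \cite{CLPV}. The gamma function bound that we get from Jensen's inequality is Wendel's \cite{Wendel}. Our contribution is the way these pieces are combined, together with the finite certificate for $0.712$.

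\section{Preliminaries}

Throughout, $F$ is a continuous distribution on the non-negative reals; \cite{CLPV} assumes absolute continuity. We say that $F$ has \emph{extreme type} $H$ if there are $a_n>0$ and $b_n\in\RR$ such that
\begin{equation}\label{eq:evc}
\lim_{n\to\infty}F^n(a_nt+b_n)=H(t)\qquad\text{for every }t\in\RR,
\end{equation}
where $H$ is one of the distributions in Table~\ref{tab:types}. The \emph{extreme value condition} means that $F$ has one of these types. As in \cite[Appendix A.2]{CLPV}, we take $\alpha>1$ in the Fr\'echet case. The table also defines a function $h$ and an exponent $\gamma\in[0,1)$ for each type.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Extreme type & $H(t)$ & $h(y)$ & $\gamma$\\
\hline\hline
Fr\'echet, $\alpha>1$ & $\exp(-t^{-\alpha})$ for $t>0$, and $0$ otherwise & $y^{-1/\alpha}$ & $1/\alpha$\\
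\hline
Gumbel & $\exp(-e^{-t})$ & $-\log y$ & $0$\\
\hline
Reversed Weibull, $\alpha>0$ & $\exp(-(-t)^{\alpha})$ for $t<0$, and $1$ otherwise & $-y^{1/\alpha}$ & $0$\\
\hline
\end{tabular}
\caption{The three families. For $y>0$, the number $h(y)$ is the unique solution $t$ of $H(t)=e^{-y}$.}
\label{tab:types}
\end{table}

For $u\in(0,1)$ let $Q(u)=\inf\{t:F(t)\ge1-u\}$, and for $u\in(0,1]$ let $L(u)=\int_0^uQ(v)\dd v$. The function $Q$ is positive and non-increasing, and
\begin{equation}\label{eq:inverse}
Q(u)\le t\iff 1-u\le F(t).
\end{equation}
Hence $Q(U)$ has distribution $F$ when $U$ is uniform on $(0,1)$, and $L(1)$ is the mean of $F$. By continuity, $1-F(Q(u))=u$. When the mean is finite, $L$ is increasing, and the running average $L(u)/u$ is non-increasing.

We write $N_\lambda$ for a Poisson random variable of mean $\lambda$, and $m_k(\lambda)=\EE\min\{k,N_\lambda\}$.

\section{Welfare Guarantees in Large Markets}

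Let $X_1,\dots,X_n$ be independent valuations with distribution $F$. The fixed price $T$ serves the buyers with $X_i>T$, in order of arrival, until the $k$ units run out. Let $\calR^n_{k,T}$ be the total valuation of the buyers served, and let $\OPT_n$ be the expected sum of the $k$ largest valuations. The welfare guarantee is
\[
\apx_k(F)=\liminf_{n\to\infty}\,\sup_{T\ge0}\frac{\EE(\calR^n_{k,T})}{\OPT_n}.
\]

\begin{theorem}[{\cite[Theorem 1]{CLPV}}]\label{thm:main}
Let $F$ be a continuous distribution on the non-negative reals, and let $k$ be a positive integer.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $F$ has extreme type Fr\'echet with parameter $\alpha>1$, then $\apx_k(F)\ge\varphi_k(\alpha)$, where
\[
\varphi_k(\alpha)=\frac{\Gamma(k)}{\Gamma(k+1-1/\alpha)}\max_{x>0}\;x\exp(-x^{-\alpha})\sum_{j=1}^k\sum_{s=j}^\infty\frac{x^{-s\alpha}}{s!}.
\]
Moreover, $\varphi_k(\alpha)\ge1-1/\sqrt{2\pi k}$ and $\varphi_1(\alpha)\ge0.712$.
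\item If $F$ has extreme type Gumbel or reversed Weibull, then $\apx_k(F)=1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tight}
Let $F$ be a continuous distribution on the non-negative reals with extreme type Fr\'echet of parameter $\alpha>1$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item For every positive integer $k$ we have $\apx_k(F)=\varphi_k(\alpha)$.
\item If $\alpha=5/3$, then $\apx_1(F)<0.713$.
\item If $\alpha=2$, then $\apx_k(F)=1-(1+o(1))/\sqrt{2\pi k}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Part (c), applied to the Pareto distribution, gives \cite[Theorem 2]{CLPV}. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. Theorem~\ref{thm:tight} plays no role in that proof, and we prove it in Section~\ref{sec:tight}.

\section{Welfare Guarantees: Proof of Theorem \ref{thm:main}}\label{sec:main}

We begin by expressing both welfares through $L$.

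\begin{proposition}\label{prop:welfare}
Suppose that $F$ has finite mean, $n>k$, and $q=1-F(T)>0$. Let $B_n$ be the $k$-th smallest of $n-1$ independent uniform variables on $(0,1)$. Then
\[
\EE(\calR^n_{k,T})=\frac{L(q)}{q}\,\EE\min\{k,\Bin(n,q)\}
\qquad\text{and}\qquad
\OPT_n=n\,\EE L(B_n).
\]
\end{proposition}

\begin{proof}
Write $X_i=Q(U_i)$ with $U_1,\dots,U_n$ independent and uniform. By \eqref{eq:inverse}, $X_i>T$ exactly when $U_i<q$. Given the set of such buyers, their $U_i$ are uniform on $(0,q)$, so each buyer served has mean valuation $L(q)/q$. This is the first identity.

An optimal allocation serves the $k$ buyers with the smallest $U_i$. Buyer $1$ is among them when $U_1<B_n$, where $B_n$ is the $k$-th smallest of $U_2,\dots,U_n$. As $U_1$ is independent of $B_n$, this buyer contributes $\EE\int_0^{B_n}Q(u)\dd u=\EE L(B_n)$. By symmetry, so does every other buyer.
\end{proof}

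The extreme value condition enters only through the next lemma. We first deduce the theorem from it, and then prove it in Section~\ref{sec:scaling}.

\begin{lemma}\label{lem:scaling}
If $F$ has one of the extreme types in Table~\ref{tab:types}, then its mean is finite and
\[
\lim_{u\downarrow0}\frac{L(xu)}{L(u)}=x^{1-\gamma}\qquad\text{for every }x>0.
\]
\end{lemma}

\subsection{The Three Families at Once}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0<x\le n$ put $\ell_n(x)=L(x/n)/L(1/n)$. Lemma~\ref{lem:scaling} and the monotonicity of $L(u)$ and $L(u)/u$ give
\[
\ell_n(x)\to x^{1-\gamma}\qquad\text{and}\qquad \ell_n(x)\le\max\{1,x\}.
\]
The density of $nB_n$ on $(0,n)$ is
\[
\frac{(n-1)\cdots(n-k)}{n^k}\cdot\frac{x^{k-1}}{\Gamma(k)}\Big(1-\frac xn\Big)^{n-k-1}.
\]
It converges to $x^{k-1}e^{-x}/\Gamma(k)$, the density of a Gamma variable $Z$ of mean $k$, and it is at most $x^{k-1}e^{-x/2}$ once $n\ge2k+2$. By Proposition~\ref{prop:welfare} and dominated convergence,
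\begin{equation}\label{eq:opt}
\frac{\OPT_n}{nL(1/n)}=\EE\,\ell_n(nB_n)\;\longrightarrow\;\EE(Z^{1-\gamma})=\frac{\Gamma(k+1-\gamma)}{\Gamma(k)}.
\end{equation}
Now fix $\lambda>0$ and post the price $T=Q(\lambda/n)$. By Proposition~\ref{prop:welfare} and the Poisson limit of the binomial,
\begin{equation}\label{eq:alg}
\frac{\EE(\calR^n_{k,T})}{nL(1/n)}=\frac{\ell_n(\lambda)}{\lambda}\,\EE\min\{k,\Bin(n,\lambda/n)\}\;\longrightarrow\;\lambda^{-\gamma}m_k(\lambda).
\end{equation}
Dividing \eqref{eq:alg} by \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:ratio}
\apx_k(F)\;\ge\;r_k(\lambda,\gamma):=\frac{\Gamma(k)}{\Gamma(k+1-\gamma)}\,\lambda^{-\gamma}m_k(\lambda)\qquad\text{for every }\lambda>0.
\end{equation}

If $\gamma=0$, the right side is $m_k(\lambda)/k$, which tends to $1$ as $\lambda\to\infty$. No policy exceeds the optimal welfare, so (b) follows.

If $\gamma=1/\alpha$, substitute $\lambda=x^{-\alpha}$ and $m_k(\lambda)=\sum_{j=1}^k\PP(N_\lambda\ge j)$ to see that $\max_{\lambda>0}r_k(\lambda,\gamma)=\varphi_k(\alpha)$. The maximum is attained because $m_k(\lambda)\le\min\{k,\lambda\}$, so that $r_k$ vanishes as $\lambda\to0$ and as $\lambda\to\infty$. This proves $\apx_k(F)\ge\varphi_k(\alpha)$. It remains to choose $\lambda$ for the two explicit bounds.

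\medskip\noindent\emph{The bound $1-1/\sqrt{2\pi k}$.}
Take $\lambda=k$. Jensen's inequality gives $\EE(Z^{1-\gamma})\le k^{1-\gamma}$. Since $s\,\PP(N_k=s)=k\,\PP(N_k=s-1)$, we have $m_k(k)=k\,\PP(N_k<k)+k\,\PP(N_k>k)$. With Stirling's inequality $k!\ge\sqrt{2\pi k}\,(k/e)^k$, this yields
\begin{equation}\label{eq:stirling}
r_k(k,\gamma)\ge\frac{m_k(k)}{k}=1-\frac{e^{-k}k^k}{k!}\ge1-\frac1{\sqrt{2\pi k}}.
\end{equation}

\medskip\noindent\emph{The bound $0.712$.}
Since $\log\Gamma$ is convex, for each fixed $\lambda$ the function
\[
r_1(\lambda,\gamma)=\frac{(1-e^{-\lambda})\,\lambda^{-\gamma}}{\Gamma(2-\gamma)}
\]
is log-concave in $\gamma\in[0,1]$. Its minimum over an interval is therefore attained at an endpoint. Using $\Gamma(1)=\Gamma(2)=1$ and the values $\Gamma(3/2)=0.886226\ldots$, $\Gamma(7/5)=0.887263\ldots$, $\Gamma(4/3)=0.892979\ldots$ \cite[Chapter 6]{AS}, we get the following table, whose decimals are rounded down.
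\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Interval of $\gamma$ & $\lambda$ & $1-e^{-\lambda}$ & $r_1$ at left endpoint & $r_1$ at right endpoint\\
\hline\hline
$[0,\,1/2]$ & $5/4$ & $0.713495$ & $0.7134$ & $0.7200$\\
$[1/2,\,3/5]$ & $1$ & $0.632120$ & $0.7132$ & $0.7124$\\
$[3/5,\,2/3]$ & $9/10$ & $0.593430$ & $0.7124$ & $0.7129$\\
$[2/3,\,1]$ & $2/3$ & $0.486582$ & $0.7140$ & $0.7298$\\
\hline
\end{tabular}
\end{center}
The intervals cover $[0,1]$, so $\varphi_1(\alpha)\ge0.7124$ for every $\alpha>1$.
\end{proof}

\subsection{Scaling Near Zero}\label{sec:scaling}

\begin{proof}[Proof of Lemma \ref{lem:scaling}]
The case $x=1$ is trivial and the case $x>1$ follows from that of $1/x$, so fix $x\in(0,1)$. All limits are taken as $u\downarrow0$.

\medskip\noindent\emph{Step 1: increments of $Q$.}
Let $n=\lfloor1/u\rfloor$ and fix $y>0$. By \eqref{eq:inverse},
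\[
Q(yu)\le a_nt+b_n\iff(1-yu)^n\le F^n(a_nt+b_n).
\]
The two sides of the last inequality tend to $e^{-y}$ and $H(t)$, by \eqref{eq:evc}. So it eventually holds if $t>h(y)$, and eventually fails if $t<h(y)$. Hence $(Q(yu)-b_n)/a_n\to h(y)$. Apply this with $y=1,x,x^2$. The increment $D(u)=Q(xu)-Q(u)$ is then positive for small $u$, and
\[
\frac{D(xu)}{D(u)}\;\longrightarrow\;\rho:=\frac{h(x^2)-h(x)}{h(x)-h(1)}.
\]
In the three rows of Table~\ref{tab:types}, $\rho$ equals $x^{-1/\alpha}$, $1$ and $x^{1/\alpha}$, respectively. Thus $\max\{1,\rho\}=x^{-\gamma}$.

\medskip\noindent\emph{Step 2: from increments to $Q$.}
We claim that
\begin{equation}\label{eq:Q}
Q(xu)/Q(u)\longrightarrow\max\{1,\rho\}=x^{-\gamma}.
\end{equation}
If $Q$ is bounded, then $Q(u)$ has a finite positive limit, so the ratio tends to $1$. Also $D(u)\to0$, which forces $\rho\le1$, and \eqref{eq:Q} holds.

Suppose instead that $Q(u)\to\infty$. For a constant $c$, let $W(u)=Q(xu)-cQ(u)$, so that
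\[
W(xu)-W(u)=D(xu)-cD(u).
\]
If $c>\rho$, this difference is negative on some interval $(0,u_0]$. Every point of that interval is $x^jv$ with $j\ge0$ an integer and $v\in(xu_0,u_0]$, and $W(x^jv)\le W(v)$. As $W$ is bounded on $(xu_0,u_0]$, it is bounded above on $(0,u_0]$. Dividing by $Q(u)$ gives $\limsup Q(xu)/Q(u)\le c$. If $c<\rho$, the same argument with the inequalities reversed gives $\liminf Q(xu)/Q(u)\ge c$. So the ratio tends to $\rho$, and $\rho\ge1$ because $Q(xu)\ge Q(u)$. This proves \eqref{eq:Q}.

\medskip\noindent\emph{Step 3: from $Q$ to $L$.}
We have $\int_0^xQ(v)\dd v\le\sum_{j\ge1}x^jQ(x^{j+1})$. By \eqref{eq:Q}, the ratio of consecutive terms tends to $x^{1-\gamma}<1$, so the mean is finite. Finally,
\[
\frac{L(xu)}{L(u)}=x\cdot\frac{\int_0^uQ(xv)\dd v}{\int_0^uQ(v)\dd v}\;\longrightarrow\;x^{1-\gamma},
\]
because the quotient of integrals is a weighted average of $Q(xv)/Q(v)$ over $v\in(0,u)$.
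\end{proof}

\section{Tightness: Proof of Theorem \ref{thm:tight}}\label{sec:tight}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
(a) Here $0<\gamma<1$. A price with $F(T)=1$ has zero welfare. Any other price has $1-F(T)=\lambda/n$ for some $\lambda\in(0,n]$, and its welfare is $nL(1/n)A_n(\lambda)$, where
\[
A_n(\lambda)=\frac{\ell_n(\lambda)}{\lambda}\,\EE\min\{k,\Bin(n,\lambda/n)\}\le\min\Big\{\ell_n(\lambda),\,\frac{k\,\ell_n(\lambda)}{\lambda}\Big\}.
\]
Take any sequence $\lambda_n\in(0,n]$, and any subsequence along which $\lambda_n\to\lambda\in[0,\infty]$. If $0<\lambda<\infty$, the monotonicity of $\ell_n$ gives $\ell_n(\lambda_n)\to\lambda^{1-\gamma}$, so $A_n(\lambda_n)\to\lambda^{-\gamma}m_k(\lambda)$. For the other cases, fix $\varepsilon>0$. If $\lambda=0$, then eventually $A_n(\lambda_n)\le\ell_n(\varepsilon)\to\varepsilon^{1-\gamma}$. If $\lambda=\infty$, then eventually $A_n(\lambda_n)\le k\varepsilon\,\ell_n(1/\varepsilon)\to k\varepsilon^{\gamma}$. In both cases $A_n(\lambda_n)\to0$. Hence
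\[
\limsup_{n\to\infty}\,\sup_{0<\lambda\le n}A_n(\lambda)\le\max_{\lambda>0}\lambda^{-\gamma}m_k(\lambda).
\]
With \eqref{eq:opt}, this gives $\apx_k(F)\le\varphi_k(\alpha)$, and Theorem~\ref{thm:main} gives the reverse inequality.

\medskip\noindent(b) The maximizer $\lambda$ of $r_1(\lambda,3/5)$ satisfies $\lambda/(e^\lambda-1)=3/5$, that is, $1-e^{-\lambda}=\lambda/(\lambda+3/5)$. The function $\lambda/(e^\lambda-1)$ is decreasing and equals $0.6001\ldots$ at $0.947$, so $\lambda>0.947$. Since $\lambda^{2/5}/(\lambda+3/5)$ is decreasing for $\lambda\ge2/5$,
\[
\varphi_1(5/3)=\frac{\lambda^{2/5}}{(\lambda+3/5)\,\Gamma(7/5)}\le\frac{0.947^{2/5}}{1.547\,\Gamma(7/5)}=0.7128\ldots<0.713.
\]

\medskip\noindent(c) In view of (a) and Theorem~\ref{thm:main}, we need only an upper bound on $\varphi_k(2)$. Stirling's formula gives $\sqrt k\,\Gamma(k)/\Gamma(k+1/2)=1+O(1/k)$, so it suffices to bound $S_k=\max_{\lambda>0}m_k(\lambda)/\sqrt{k\lambda}$. Let $\lambda=\lambda_k$ attain this maximum. By \eqref{eq:stirling},
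\[
1-\frac1{\sqrt{2\pi k}}\le S_k\le\frac{\min\{k,\lambda\}}{\sqrt{k\lambda}},
\]
which forces $\lambda=k+O(\sqrt k)$. Writing $2\min\{k,N_\lambda\}=k+N_\lambda-|N_\lambda-k|$, we get
\[
S_k=\frac{k+\lambda}{2\sqrt{k\lambda}}-\frac{\EE|N_\lambda-k|}{2\sqrt{k\lambda}}
=1+O(1/k)-(1+o(1))\,\frac{\EE|N_\lambda-k|}{2k}.
\]
Along any subsequence on which $(\lambda-k)/\sqrt k$ has a limit $t$, the central limit theorem shows that $(N_\lambda-k)/\sqrt k$ converges in distribution to $Y+t$, with $Y$ standard normal. By Fatou's lemma and the symmetry of $Y$,
\[
\liminf\frac{\EE|N_\lambda-k|}{\sqrt k}\ge\EE|Y+t|\ge\EE|Y|=\sqrt{2/\pi}.
\]
As $(\lambda-k)/\sqrt k$ is bounded, the lower bound $\sqrt{2/\pi}$ holds along the whole sequence. Therefore $S_k\le1-(1-o(1))/\sqrt{2\pi k}$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AS}
{\sc Abramowitz, M., and Stegun, I.~A.}
{\em Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

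\bibitem{BPV}
{\sc Brustle, J., Perez-Salazar, S., and Verdugo, V.}
Splitting guarantees for prophet inequalities via nonlinear systems. arXiv:2406.17767 (2024).

\bibitem{CFHOV}
{\sc Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T., and Vredeveld, T.}
Posted price mechanisms and optimal threshold strategies for random arrivals. {\em Mathematics of Operations Research 46}, 4 (2021), 1452--1478.

\bibitem{CLPV}
{\sc Correa, J., Livanos, V., Pizarro, D., and Verdugo, V.}
Posted pricing and competition in large markets. arXiv:2505.18061 (2025).

\bibitem{CPV}
{\sc Correa, J., Pizarro, D., and Verdugo, V.}
Optimal revenue guarantees for pricing in large markets. In {\em SAGT} (2021), pp.~221--235. arXiv:2108.04505.

\bibitem{HF}
{\sc de Haan, L., and Ferreira, A.}
{\em Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{DFK}
{\sc D\"utting, P., Fischer, F., and Klimm, M.}
Revenue gaps for static and dynamic posted pricing of homogeneous goods. arXiv:1607.07105 (2016).

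\bibitem{EHKS}
{\sc Ehsani, S., Hajiaghayi, M., Kesselheim, T., and Singla, S.}
Prophet secretary for combinatorial auctions and matroids. {\em SIAM Journal on Computing 53}, 6 (2024), 1641--1662.

\bibitem{KK}
{\sc Kennedy, D.~P., and Kertz, R.~P.}
The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d.\ random variables. {\em The Annals of Probability 19} (1991), 329--341.

\bibitem{KM}
{\sc Kong, J., and Murthy, K.}
Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics. arXiv:2602.18756 (2026).

\bibitem{LM}
{\sc Livanos, V., and Mehta, R.}
Minimization i.i.d.\ prophet inequality via extreme value theory: A unified approach. arXiv:2411.19851 (2024).

\bibitem{MGLP}
{\sc Molina, M., Gast, N., Loiseau, P., and Perchet, V.}
Prophet inequalities: Competing with the top $\ell$ items is easy. In {\em SODA} (2025), pp.~1270--1307. arXiv:2408.07616.

\bibitem{Wendel}
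{\sc Wendel, J.~G.}
Note on the gamma function. {\em American Mathematical Monthly 55} (1948), 563--564.

\bibitem{Yan}
{\sc Yan, Q.}
Mechanism design via correlation gap. In {\em SODA} (2011), pp.~710--719.

\end{thebibliography}
}

\end{document}
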